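\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\sqrt{\varepsilon}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\sA}{\mathscr A}
\newcommand{\sB}{\mathscr B}
\newcommand{\sC}{\mathscr C}
\newcommand{\sD}{\mathscr D}
\newcommand{\sN}{\mathscr N}
\newcommand{\sR}{\mathscr R}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\textbf{THE SHARP MEAN TIME TO LOSE LOCK IN SMOOTHING OF BROWNIAN AND INTEGRATED BROWNIAN PHASES}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

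\begin{abstract}
A phase whose $n$-th derivative is white noise is measured through its sine and cosine in white noise, both noises having small intensity $\eps$. We compute, up to a factor $1+o(1)$, the mean time to lose lock (MTLL) of the minimum noise energy smoother, defined as the long-run time per cycle slip between small neighborhoods of the lock points. For every fixed $n$ it is $C_ne^{m_n/8\eps}$, where $m_n$ is the least energy of a slip and $C_n$ is given by Fredholm determinants. The exponent is one quarter of that derived formally by Ezri, Bobrovsky and Schuss. Away from the ends of the record the slips are asymptotically Poisson. No estimator that is in lock with probability tending to one has an asymptotically longer MTLL, even by a constant factor. For a Brownian phase the constant is explicit: the MTLL is asymptotic to $4.078\ldots e^{2/\eps}$, against $\pi e^{2/\eps}$ for the phase-locked loop.
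\end{abstract}

\section{Introduction}

A coherent receiver has to follow the random phase of a carrier in noise. The measurements depend on the phase only modulo $2\pi$, so even an accurate estimator occasionally gains or loses a whole cycle. The mean time between these cycle slips is the mean time to lose lock (MTLL). When delay is acceptable, a causal filter such as the phase-locked loop (PLL) can be replaced by a smoother, which uses the whole record. It is natural to ask how much this lengthens the MTLL.

For the PLL the error is a diffusion, and loss of lock is an exit problem. It is solved exactly in the first order loop \cite{Viterbi}, and by singular perturbations or large deviations in higher order loops \cite{BS,FW,Schuss}. The error of the minimum noise energy (MNE) smoother is instead the outcome of a global optimization. Its slips were studied by Ezri, Bobrovsky and Schuss \cite{EBS}, who identified the relevant energy functional. For a phase of order $n$ it is
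\[
E(f)=\int\big[(f^{(n)})^2+4\sin^2(f/2)\big]\,dt .
\]
Let $m$ be its minimum over trajectories joining different multiples of $2\pi$. A formal argument with order statistics led them to $\eps\log\tau_{nc}\to m/2$ for the MTLL $\tau_{nc}$, and hence to a gain of 12\,dB over the first order PLL. Fischler and Schuss \cite{FS} argued by matched asymptotics that the MNE filter maximizes the MTLL among causal filters, and quoted the same gain. We know of no published proof of an exponent for the smoother, and of no computation of its pre-exponential factor.

The purpose of this paper is to determine both. For a phase whose $n$-th derivative is white noise, with any fixed $n\ge1$ and with slips defined as in Section 2, we prove that
\[
\tau_{nc}=(1+o(1))\,C_n\,e^{m/8\eps}\qquad(\eps\to0),
\]
with $C_n$ given by \eqref{tau}. The exponent of \cite{EBS} is thus too large by a factor of four. Our estimates are uniform in the length of the record, and they give a Poisson limit for the slips away from its ends, in place of the renewal assumption of \cite{EBS} (Theorem \ref{main}). We then show that the constant $C_n$ cannot be improved by any estimator, causal or not, that is in lock with probability tending to one (Theorem \ref{opt}). For $n=1$ we evaluate $C_n$ in closed form. The optimal smoother lengthens the MTLL of the PLL by a factor that tends to $1.298\ldots$.

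Several of the ideas used are classical. An exponent equal to a squared minimum distance over $8\eps$, and lower bounds obtained by giving side information to the receiver, are familiar from Forney's analysis of sequence detection \cite{F1,F2}. The local computation is a form of Laplace's method on Wiener space \cite{BA}, with a collective coordinate for the translation mode, as in \cite{SGG}. Existence of minimizing trajectories follows the usual variational method for heteroclinic orbits \cite{BoS}, and their non-degeneracy is obtained from a trace bound of Birman--Schwinger type \cite{RS}.

\section{The model and the slip count}

We use the scaled system of \cite{EBS} with a chain of $n$ integrators. In complex notation,
\begin{equation}\label{model}
x^{(n)}=\se\,\dot w,\qquad dY=e^{ix}\,dt+\se\,dv,\qquad x(0)=\dots=x^{(n-1)}(0)=0 .
\end{equation}
Here $w$, $\re v$ and $\operatorname{Im}v$ are independent standard Brownian motions, defined for convenience on the whole line. The process $Y$ is observed on $[0,T]$, where $T$ is an integer. After terms independent of $z$ are dropped, the noise energy of a trajectory $z$ is
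\begin{equation}\label{J}
J[z]=\int_0^T(z^{(n)})^2dt-2\re\int_0^Te^{-iz}\,dY .
\end{equation}
The MNE smoother $\hat x$ is any measurably chosen minimizer of $J$ over $z\in H^n(0,T)$ with zero initial data. Its error is $e=\hat x-x$. Integrals of $H^1$ functions against continuous paths are always defined pathwise, by parts. The last term of \eqref{J} is therefore weakly continuous and grows at most linearly, so minimizers exist.

An \emph{estimator} $\tilde x$ is a measurable map from $Y|_{[0,T]}$ to continuous paths. Fix a tolerance $\delta\in(0,\delta_0]$, where $\delta_0<1$ depends only on $n$ and is chosen in Lemma \ref{quiet}. The estimator is \emph{locked with index $k\in\Z$} at time $t$ if
\[
|\tilde x-x-2\pi k|\le\delta\quad\text{on }[t-1,t].
\]
A \emph{slip} occurs at $t$ if it is locked at $t$ with an index different from the last one it had. This is the lock-to-lock definition of \cite{EBS}, with a tolerance in place of exact visits to the lock points. The asymptotics will not depend on $\delta$.

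Let $\sN(I)$ be the number of slips in $I$. Slips are more than one time unit apart. As in \cite{EBS}, the MTLL is the long-run time per slip:
\begin{equation}\label{mtll}
\limsup_{T\to\infty}\frac{T}{\EE\sN([0,T])}.
\end{equation}
For the smoother we denote it by $\tau_{nc}$.

We write $E_I$ for the energy on an interval $I$, and
\[
\|f\|_I^2=\int_I\big[(f^{(n)})^2+f^2\big]dt .
\]
This is equivalent to the $H^n(I)$ norm, uniformly for $|I|\ge1$. The subscript is omitted when $I=\R$, and the inner product is then $(\cdot,\cdot)$. The real inner product and norm of $L^2$ functions with values in $\R\times\mathbb C$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. Put
\[
\Phi(f)=(f^{(n)},e^{if}-1),\qquad d\beta=e^{-ix}dv,\qquad \xi=(-\dot w,\dot\beta).
\]
Then $\xi$ is a standard white noise, and
\begin{equation}\label{dist}
\|\Phi(f)-\Phi(g)\|_2^2=E(f-g).
\end{equation}

Constants $c,C>0$ depend only on $n$ and $\delta$. All bounds $O(\cdot)$ and $o(\cdot)$ in $\eps$ are deterministic and uniform in $T$. We set $L=\lceil\log^2\eps\rceil$ and write $\tO(u)$ for $O(L^Cu)$. Note that $e^{-cL}$ is smaller than every power of $\eps$. A \emph{block} is an interval $[j,j+1]$ with $j\in\Z$. The \emph{bulk} is $[1/(2\eps),T-1/(2\eps)]$.

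\section{The sharp MTLL in the optimal smoother}

We first describe the slips of least energy. We then show that the smoother slips only along these trajectories, apart from events that are too rare to matter. Finally we compute how often it does so.

\subsection{The slips of least energy}

Call $f\in H^n_{\rm loc}(\R)$ a \emph{connection} if $E(f)<\infty$, $f(-\infty)=0$ and $f(+\infty)\in2\pi\Z\setminus\{0\}$. Let $m=m_n$ be the infimum of $E$ over connections. Minimizers are called \emph{kinks}. We write $r_s=r(\cdot-s)$.

\begin{lemma}\label{quiet}
There are $\eta_0,\delta_0>0$ with the following properties.

(a) If $|I|\ge1$ and $E_I(f)\le\eta_0$, then $\|f-2\pi k\|_I^2\le CE_I(f)$ for some integer $k$, called the index of $f$ on $I$. In particular $m\ge\eta_0$.

(b) If $E_I(f)\le3m/2$, then $I$ does not contain three successive unit intervals on which $|f-2\pi k_i|\le2\delta_0$, $i=1,2,3$, with $k_1\ne k_2\ne k_3$.
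\end{lemma}

\begin{proof}
(a) Suppose $E_{[0,1]}(f_j)\to0$. Then $f_j$ is uniformly within $o(1)$ of its Taylor polynomial $p_j$ of degree $<n$, and $\int_0^1e^{ip_j}\to1$. By van der Corput's lemma the non-constant coefficients of $p_j$ are bounded. Every limit of $p_j$ modulo $2\pi$ satisfies $e^{ip}\equiv1$. So small energy forces $|f-2\pi k|\le1$ on $[0,1]$, and then $4\sin^2(f/2)\ge c(f-2\pi k)^2$. Cover a general $I$ by unit intervals with bounded overlap.

(b) Otherwise, by interpolation, the derivatives of $f-2\pi k_i$ of order $<n$ at the three midpoints are $o(1)$ as $\delta_0\to0$. Each of the two pieces between the midpoints extends, by Hermite interpolation and at cost $o(1)$, to a connection plus a multiple of $2\pi$. This gives $2m\le3m/2+o(1)$.
\end{proof}

On a block of energy at most $\eta\le\eta_0$ we can \emph{cut} $f$: multiplying $f-2\pi k$ by a smooth cutoff joins $f$ to the constant $2\pi k$, with energy at most $C\eta$ on that block.

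For a kink $r$, define the positive operator $K_r$ on $H^n(\R)$ by
\[
(\varphi,K_r\varphi)=\int(1-\cos r)\varphi^2dt .
\]

\begin{lemma}\label{kinks}
Kinks exist, and they are the translates of the members of a finite set $\sR$, no two of which are translates of each other. Each kink solves
\begin{equation}\label{EL}
(-1)^nr^{(2n)}+\sin r=0
\end{equation}
and approaches its limits exponentially, with all derivatives. The operator $K_r$ is of trace class, $K_r\dot r=\dot r$, and its eigenvalues satisfy $1=\kappa_1>\kappa_2\ge\kappa_3\ge\dots>0$. If $f$ is a connection and $E(f)-m$ is small enough, then
\begin{equation}\label{stab}
\min_{r\in\sR,\ s\in\R}\|f-r_s\|^2\le C\,(E(f)-m).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Compactness.} Translate a minimizing sequence so that $|f_j(0)|=\pi$. Some block at bounded distance from $0$ has energy at most $\eta_0$. Hence $f_j$ is bounded in $H^n_{\rm loc}$, and a subsequence has a weak limit $r$ with $0<E(r)\le m$. By Lemma \ref{quiet}, $r(\pm\infty)\in2\pi\Z$.

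Each of $[-2R,-R]$ and $[R,2R]$ contains a block on which $f_j$ has energy at most $C/R$. If $r(-\infty)=r(+\infty)$, cut $f_j$ on these blocks and replace it by that constant between them. The result is a connection of energy at most $m-E_{[-R,R]}(r)+C/R+o(1)$, which is impossible for large $R$. So the limits differ and $E(r)=m$.

It follows that $\limsup_jE_{\{|t|>R\}}(f_j)\to0$ as $R\to\infty$, and that $\|f_j^{(n)}\|_2\to\|r^{(n)}\|_2$. With Lemma \ref{quiet} this gives $r(-\infty)=0$ and $\|f_j-r\|\to0$. Equation \eqref{EL} is the Euler--Lagrange equation. Its rest points in $2\pi\Z$ are hyperbolic, which gives the exponential decay.

\emph{Non-degeneracy.} We have
\begin{equation}\label{second}
E(r+\varphi)=m+(\varphi,(1-K_r)\varphi)+O(\|\varphi\|^3),
\end{equation}
so $K_r\le1$. Differentiating \eqref{EL} gives $K_r\dot r=\dot r$. The operator is injective, because $r$ is analytic and not constant. To see that the eigenvalue $1$ is simple, it therefore suffices to prove $\tr K_r\le2$.

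The reproducing kernel of $H^n(\R)$ is $\Gamma(t-t')$, where $\widehat\Gamma(k)=(1+k^{2n})^{-1}$. With $u=\pi/2n$ we have $\pi\Gamma(0)=u/\sin u$. Stationarity of $E$ under dilations gives $\int4\sin^2(r/2)=(2n-1)\int(r^{(n)})^2$. Thus
\begin{equation}\label{trace}
\tr K_r=\Gamma(0)\int(1-\cos r)\,dt=\frac{2n-1}{4n}\,\Gamma(0)\,m .
\end{equation}
For $n=1$ every connection has $E(f)\ge4\int|\dot f\sin(f/2)|\ge16$. Equality holds exactly for the translates of $\pm4\arctan e^t$. So $m=16$ and the trace is $2$.

For $n\ge2$ use the connection $f(t)=2\pi\int_{-\infty}^t\Gamma$ and the bound $4\sin^2(f/2)\le(f-2\pi1_{t>0})^2$. Plancherel's identity gives
\[
m\le2\pi\int_\R\frac{k^{2n-2}+k^{4n-2}}{(1+k^{2n})^2}\,dk
=2\pi\int_\R\frac{k^{2n-2}}{1+k^{2n}}\,dk=4\pi^2\Gamma(0).
\]
Hence $\tr K_r\le2(1-u/\pi)u^2/\sin^2u$. This is less than $2$, since $\sin^2u/u^2\ge1-u^2/3>1-u/\pi$ for $0<u\le\pi/4$.

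\emph{Stability.} If $f$ is close to a translate of $r$, choose the nearest translate $r_s$. Then $\varphi=f-r_s$ is orthogonal to $\dot r_s$, and \eqref{second} gives $E(f)-m\ge c\|\varphi\|^2$. So kinks are isolated modulo translation. Compactness now gives both the finiteness of $\sR$ and \eqref{stab}.
\end{proof}

We can now define the quantity that will turn out to be the MTLL. For $r\in\sR$ let $\mu_r=\|\dot r\|^2$, and put
\begin{equation}\label{tau}
\lambda_r=\frac1{2\pi}\Bigg(\frac{\mu_r}{2m}\prod_{j\ge2}\frac{1-\kappa_j/2}{1-\kappa_j}\Bigg)^{1/2},\qquad
C_n=\Big(\sum_{r\in\sR}\lambda_r\Big)^{-1},\qquad \tau_\eps=C_ne^{m/8\eps}.
\end{equation}
By Lemma \ref{kinks}, $0<C_n<\infty$. An event is called \emph{negligible} if its probability is $O(\eps^pe^{-m/8\eps})$ for every $p$.

\subsection{The error on a long record}

The true phase has infinite energy, so we compare $\hat x$ with a spline. Let $1/h=\lceil\eps^{-1/4}\rceil$. Let $\bar x$ be the piecewise polynomial of degree $<2n$ whose derivatives of order $<n$ agree with those of $x$ on $h\Z$, and put $\sigma=\bar x-x$. Integration by parts shows that $\bar x^{(n)}=\se\,\Pi\dot w$, where $\Pi$ is the orthogonal projection onto piecewise polynomials of degree $<n$. On each cell, $\max_{j<n}|\sigma^{(j)}|$ is at most $C\se$ times the oscillation of $w$.

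With $d\bar\beta=e^{-i\bar x}dv$, the pair $(w,\bar\beta)$ is a standard Brownian motion. Substitution in \eqref{J} gives, on $[0,T]$,
\begin{equation}\label{omega}
J[\bar x+f]-J[\bar x]=E(f)-2\langle\omega,\Phi(f)\rangle,\qquad
\omega=\big(-\bar x^{(n)},\ e^{-i\sigma}-1+\se\,\dot{\bar\beta}\big).
\end{equation}

\begin{lemma}\label{noise}
Let $U$ be an interval with integer endpoints and let $\theta\ge0$. With probability at least $1-e^{-\theta^2/2\eps}$ there is $y\in L^2(U)$, with first component $-\bar x^{(n)}$, such that on $U$
\[
\|y\|_2\le(1+h)\theta+C\sqrt{\eps|U|/h},\qquad
|\langle\omega-y,\Phi(f)\rangle|\le C\se\,\big(|U|+E_U(f)\big).
\]
The second bound holds for all $f\in H^n(U)$ whose derivatives of orders $1,\dots,n-1$ at the left endpoint are bounded by $1$. Moreover, the primitive of $\omega-y$ oscillates by at most $C\sqrt{\eps|U|}$ on each block.
\end{lemma}

\begin{proof}
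Take $U=[0,\ell]$. For $\mathbf p\in\Z^n$ let $p$ be the polynomial of degree $<n$ whose vector of derivatives at $j$ is $\mathbf p$, and put
\[
M_j(\mathbf p)=\sup_{j\le t\le j+1}\Big|\int_j^te^{-ip}d\bar\beta\Big| .
\]
Let $S$ be the matrix that advances the derivative vector of such a polynomial by one time unit. For a fixed sequence $(\mathbf p_j)$ the variables $M_j(\mathbf p_j)$ are independent, with a common law that has Gaussian tails. Also $\sum_{\mathbf p\in\Z^n}e^{-|\mathbf p-\mathbf u|^2}\le C$ for all $\mathbf u\in\R^n$. Therefore
\[
\EE\sum_{(\mathbf p_j)}\exp\Big\{c\sum_jM_j(\mathbf p_j)^2-|\mathbf p_0|^2-\sum_j|\mathbf p_{j+1}-S\mathbf p_j|^2\Big\}\le C^\ell .
\]
By Markov's inequality, there is a set $A$ of paths $(w,\bar\beta)$, of probability at least $1/2$, on which $\|\Pi\dot w\|_2+\|\sigma\|_2/\se\le C\sqrt{\ell/h}$ and, for all sequences,
\begin{equation}\label{lattice}
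\sum_jM_j(\mathbf p_j)^2\le C\Big(\ell+|\mathbf p_0|^2+\sum_j|\mathbf p_{j+1}-S\mathbf p_j|^2\Big).
\end{equation}

Given $f$, we may assume $|f(0)|\le\pi$. Let $\mathbf p_j$ be its derivative vector at $j$, rounded to $\Z^n$, and let $u_j=1+\|f^{(n)}\|_{L^2(j,j+1)}$. Then $|\mathbf p_{j+1}-S\mathbf p_j|\le Cu_j$. Integration by parts gives $|\int_j^{j+1}e^{-if}d\bar\beta|\le Cu_jM_j(\mathbf p_j)$. So on $A$ we have $|\int_Ue^{-if}d\bar\beta|\le C(\ell+E_U(f))$. Taking all $\mathbf p_j=0$ in \eqref{lattice} bounds the oscillation of $\bar\beta$ on each block by $C\sqrt\ell$.

Borell's inequality \cite{Borell} implies that a set of Wiener measure at least $1/2$, enlarged by the Cameron--Martin ball of radius $u$, has measure at least $1-e^{-u^2/2}$. So with the stated probability $(w,\bar\beta)=(w',\beta')+\eps^{-1/2}\int y_0$, where $(w',\beta')\in A$ and $\|y_0\|_2\le\theta$. Put $y=\omega-(0,\se\,\dot\beta')$. The projection $\Pi$ is a contraction, and by Poincar\'e's inequality $y_0$ contributes at most $h\theta$ to $\|\sigma\|_2$. All the assertions follow.
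\end{proof}

To locate slips we use the smooth stationary Gaussian processes
\[
X_r(s)=\langle\xi,\Phi(r_s)\rangle,\qquad r\in\sR,
\]
and the events
\begin{equation}\label{cand}
\sC_{r,s}=\big\{\se\,X_r(s)\ge m/2-\eps^{1/40},\ \ |\dot X_r(s)|\le1\big\}.
\end{equation}

\begin{proposition}\label{global}
Let $t_0$ be in the bulk and let $W=[t_0-L^3,t_0+L^3]$. Outside a negligible event, $\|\hat x^{(n)}\|_{L^2(W)}\le C$ and one of the following holds.

(A) There is exactly one slip in $W$. For some $r\in\sR$, some integer $k$ and some $s_0$ within $C$ of the slip time, $e=2\pi k+r_{s_0}+o(1)$ uniformly on $W$. For $|s-t_0|\le2L^3$, the event $\sC_{r',s}$ occurs only if $r'=r$ and $s=s_0+o(1)$. The set of these $s$ has measure $(1+o(1))\,4\se/\mu_r$.

(B) There is no slip in $W$. If some $\sC_{r,t_0}$ occurs, then $e=2\pi k+o(1)$ uniformly on $W$, for some integer $k$.

In addition, the smoother is locked at $t_0$ with probability $1-o(1)$.
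\end{proposition}

\begin{proof}
Put $\hat f=\hat x-\bar x$, so that $e=\hat f+\sigma$. Let $\eta=\eps^{1/8}$, and call a block \emph{quiet} if $\hat f$ has energy at most $\eta$ on it.

\emph{Step 1: a comparison.} Let $U\subset[0,T]$ be a union of at least two consecutive blocks. Suppose that each end of $U$ is a quiet block or an end of $[0,T]$. Cut $\hat f$ on the quiet end blocks, replace it by a constant in between, and shift its part to the right of $U$ by the necessary multiple of $2\pi$. This gives an admissible competitor with energy at most $C\eta$ on $U$, and with the same $\Phi$ outside $U$. If $y$ is as in Lemma \ref{noise}, minimality and \eqref{omega} bound $E_U(\hat f)-2\langle y,\Phi(\hat f)\rangle$. Completing the square, we get
\begin{equation}\label{ball}
E_U(\hat f)+\|\Phi(\hat f)-2y\|_2^2\le4\|y\|_2^2+C\big\{\eta+\sqrt\eta\,\|y\|_2+\se\,(|U|+E_U(\hat f))\big\}.
\end{equation}

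\emph{Step 2: quiet blocks are frequent.} Suppose a given string of $1/h$ consecutive blocks contains no quiet one. Extend it in each direction to include the first quiet block, or up to the end of the record. The resulting interval has $E_U(\hat f)\ge\eta|U|/2$. If the conclusion of Lemma \ref{noise} holds on $U$ with $\theta^2=\eta|U|/100$, this contradicts \eqref{ball} for small $\eps$. A union bound over $U$ shows that the probability of the supposition is at most
\[
\sum_{\ell\ge1/h}\ell\,e^{-\eta\ell/200\eps}\le\exp(-c\eps^{-9/8}).
\]
So, outside a negligible event, there is $U\supset[t_0-1/h,t_0+1/h]$ with quiet end blocks and $|U|\le5/h$.

Apply Lemma \ref{noise} to the $O(h^{-2})$ possible intervals, with $\theta=\sqrt m/2+\eps^{1/4}$. Outside a negligible event we obtain
\begin{equation}\label{budget}
\|2y\|_2^2\le m+O(\eps^{1/4}),\qquad E_U(\hat f)+\|\Phi(\hat f)-2y\|_2^2\le m+O(\eps^{1/16}).
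\end{equation}
This bounds $\hat x^{(n)}=\hat f^{(n)}+\bar x^{(n)}$ in $L^2(U)$.

\emph{Step 3: comparison of $y$ with $\xi$.} We have
\[
\omega-\se\,\xi=\big(-\sigma^{(n)},\ (e^{-i\sigma}-1)(1+\se\,\dot\beta)\big).
\]
Except with probability $\exp(-c\eps^{-9/8})$, the bound $\max_{j<n}|\sigma^{(j)}|\le\eps^{1/16}$ holds within $6/h$ of $t_0$. Given this, $\se\int(e^{-i\sigma}-1)d\beta$ oscillates by at most $\eps^{1/32}$ on every block there, except with probability $\exp(-c\eps^{-17/16})$. Thus the primitive of $y-\se\,\xi$ oscillates by $O(\eps^{1/32})$ on each block of $U$.

Outside another negligible event, the increments of $(w,\beta)$ from $t_0$ to $t$ are at most $(1+|t-t_0|)/\eps$ for all $t$. Integration by parts and the exponential decay of kinks now give
\begin{equation}\label{Xy}
\se\,X_r^{(j)}(s)=\langle y,\partial_s^j\Phi(r_s)\rangle+O(\eps^{1/32}),\qquad j=0,1,2,\quad|s-t_0|\le2L^3 .
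\end{equation}
Since $\|\Phi(r_s)\|_2^2=m$, the first bound in \eqref{budget} shows that for such $s$
\begin{equation}\label{force}
\sC_{r,s}\ \text{ implies }\ \|2y-\Phi(r_s)\|_{L^2(U)}=o(1).
\end{equation}

\emph{Step 4: the two cases.} The smoother is locked on both end blocks of $U$. By \eqref{budget} and Lemma \ref{quiet}(b), it slips once between them if their indices differ, and not at all otherwise.

Suppose the indices differ. Cutting on the end blocks turns $\hat f-2\pi k$ into a connection, so $E_U(\hat f)\ge m-C\eta$. By \eqref{stab} and \eqref{budget} there are $r,s_0$ with
\[
\|\hat f-2\pi k-r_{s_0}\|_U+\|2y-\Phi(r_{s_0})\|_{L^2(U)}=O(\eps^{1/32}),\qquad E_{\R\setminus U}(r_{s_0})=o(1).
\]
The slip occurs within $C$ of $s_0$. By \eqref{force} and \eqref{dist}, $\sC_{r',s}$ implies $E(r'_s-r_{s_0})=o(1)$, and hence $r'=r$ and $s=s_0+o(1)$. If the slip is outside $W$, no $\sC_{r',t_0}$ occurs and (B) holds.

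If it is in $W$, consider the function $s\mapsto\langle\Phi(r_{s_0}),\Phi(r_s)\rangle$. At $s_0$ it has value $m$, first derivative $0$ and second derivative $-\mu_r$. By \eqref{Xy}, $\dot X_r$ is strictly decreasing on a fixed neighborhood of $s_0$. There $\{|\dot X_r|\le1\}$ is an interval within $O(\eps^{1/32})$ of $s_0$. On this interval $\ddot X_r=-(\mu_r+o(1))/(2\se)$, and the first condition in \eqref{cand} holds. This proves (A).

Suppose the indices are equal and $\sC_{r,t_0}$ occurs. Then \eqref{budget}, \eqref{force} and \eqref{dist} give
\[
E_U(\hat f)+E_U(\hat f-r_{t_0})\le m+o(1).
\]
The function $\hat f-r_{t_0}$ has energy $o(1)$ on the end blocks, with different indices. So the second term is at least $m-o(1)$. Thus $E_U(\hat f)=o(1)$, which proves (B).

Finally, using $\theta=\eps^{1/4}$ at the end of Step 2 gives $E_U(\hat f)=o(1)$ with probability $1-o(1)$. This proves the last assertion.
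\end{proof}

\subsection{The choice between two trajectories}

Fix $r\in\sR$ and $s$ in the bulk, and move the time origin to $s$. Put $q=r/2$, $X=X_r(0)$ and $\dot X=\dot X_r(0)$. Note that $\sin q$ decays exponentially at both ends. Let $Q$ be the Cameron--Martin shift of the underlying measure $P$ under which
\[
\xi_0=\xi-\frac{\Phi(r)}{2\se}=(-\dot w_0,\ e^{iq}\dot b)
\]
is a standard white noise. Under $Q$, the processes $w_0$ and $b=b_1+ib_2$ are independent standard Brownian motions, which we take to vanish at $0$. With $x_0=x+q$,
\begin{equation}\label{sym}
x_0^{(n)}=\se\,\dot w_0,\qquad dY=e^{ix_0}(\cos q\,dt+\se\,db).
\end{equation}
The true phase is $x_0-q$, and the slipped trajectory is $x_0+q$. Moreover,
\begin{equation}\label{tilt}
\frac{dP}{dQ}=e^{-m/8\eps-\Lambda},\qquad
\Lambda=\frac{X}{2\se}-\frac m{4\eps}=\frac1{\se}\Big(\int\sin q\,db_2-\int q^{(n)}dw_0\Big).
\end{equation}

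For $\varphi\in H^n(\R)$ define
\[
\alpha(\varphi)=-\int\varphi\sin q\,db_1,\qquad
\gamma(\varphi)=\int\varphi\cos q\,db_2-\int\varphi^{(n)}dw_0,
\]
and let $\cH$ be the symmetric form
\[
\cH(\varphi,\varphi)=\int\big[(\varphi^{(n)})^2+\varphi^2\cos^2q\big]dt=(\varphi,(1-K_r/2)\varphi)\ge\tfrac12\|\varphi\|^2 .
\]
Under $Q$ the variables $\Lambda$, $\alpha(\varphi)$ and $\gamma(\varphi)$ are centered Gaussian, with variances $m/4\eps$, $(\varphi,K_r\varphi)/2$ and $\cH(\varphi,\varphi)$. The three objects $\Lambda,\alpha,\gamma$ are independent. For $\Lambda$ and $\gamma$ this follows from \eqref{EL}, which reads
\begin{equation}\label{ELq}
\int\big[q^{(n)}\varphi^{(n)}+\varphi\sin q\cos q\big]dt=0 .
\end{equation}

The functional $\alpha$ is pathwise bounded on $H^n(\R)$. Define $\psi\in H^n(\R)$, $G$ and $g$ by
\begin{equation}\label{psi}
\cH(\psi,\cdot)=\alpha,\qquad G=\gamma(\psi),\qquad g=q+\se\,\psi .
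\end{equation}
Since $\psi$ depends only on $b_1$, $G$ is a Wiener integral given $b_1$.

Let $\bar x_0$ be the spline of $x_0$ with mesh $1$, and let $\rho=\bar x_0-x_0$. The process $\rho$ is a linear function of $w_0$. Put $R_0=1$, $R_1=\rho$ and $R_2=e^{i\rho}-1-i\rho$. Let $N$ be the least number $\ge1$ such that, for all real $t$,
\[
|w_0(t)|\le N(1+|t|),\qquad\Big|\int_0^tR_k\,db_j\Big|\le\eps^{k/2}N^{k+1}(1+|t|)^3\quad(k=0,1,2;\ j=1,2).
\]
Write $\nu=\se\,N$. The first inequality gives $|\rho|+|\bar x_0^{(n)}|\le C\nu(1+|t|)$.

If the first inequality holds with $u$ in place of $N$, then, given $w_0$, the integrals are Gaussian martingales with variance at most $C\eps^ku^{2k}(1+|t|)^5$. The maximal inequality, summed over blocks, gives
\begin{equation}\label{tail}
Q(N>u)\le Ce^{-cu^2}.
\end{equation}

We have $\|\psi\|\le CN$ and $\psi=\Gamma*(\alpha+\psi\sin^2q)$, where $\alpha$ is regarded as a distribution. Both terms in the bracket contain the factor $\sin q$, and $1+k^{2n}$ has no zeros in a strip about the real axis. Hence
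\begin{equation}\label{decay}
\|\psi\cosh(c\,\cdot)\|\le CN .
\end{equation}
Let $\tilde g$ be $g$, cut so that it equals $g$ on $[-L+1,L-1]$ and equals its limits outside $[-L,L]$.

The next lemma is the main identity. To second order, the cost of inserting the slip $2\tilde g$ does not depend on the trajectory into which it is inserted.

\begin{lemma}\label{exchange}
Suppose $\nu\le\eps^{1/100}$ and $\|f\|=\tO(\nu)$. If $z$ is admissible and $z=\bar x_0+f-\tilde g$ modulo $2\pi$ on $[-L,L]$, then
\[
J[z+2\tilde g]-J[z]=-4\eps(\Lambda+G)+\tO(\nu^3).
\]
Almost surely, this holds simultaneously for all such $f$ and $z$.
\end{lemma}

\begin{proof}
Put $\phi=\rho+f$. By \eqref{sym}, one quarter of the difference equals
\begin{equation}\label{exact}
\int g^{(n)}(\bar x_0+f)^{(n)}dt+\int\cos q\sin g\sin\phi\,dt+\se\int\sin g\,(\sin\phi\,db_1-\cos\phi\,db_2)
\end{equation}
with $\tilde g$ in place of $g$. The integrals can be taken over $\R$. We have
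\[
e^{i\phi}-1-i\phi=(e^{if}-1-if)+i(e^{if}-1)R_1+e^{if}R_2 .
\]
By integration by parts, the primitives of $\se\,db_j$, $\se\,\phi\,db_j$ and $\se(e^{i\phi}-1-i\phi)db_j$ are therefore bounded by $(1+|t|)^4$ times $\tO(\nu)$, $\tO(\nu^2)$ and $\tO(\nu^3)$, respectively. By \eqref{decay}, replacing $\tilde g$ by $g$ costs $O(e^{-cL})$. Also $\sin g=\sin q+\se\,\psi\cos q+O(\nu^2)$ in an exponentially weighted $H^1$ norm. So, up to $\tO(\nu^3)$, \eqref{exact} equals
\begin{equation}\label{expanded}
\int g^{(n)}(\bar x_0+f)^{(n)}dt+F(\phi)-\se\int(\sin q+\se\,\psi\cos q)\,db_2,
\end{equation}
where
\[
F(\varphi)=\int(\sin q\cos q+\se\,\psi\cos^2q)\,\varphi\,dt+\se\int\varphi\sin q\,db_1 .
\]

By \eqref{ELq} and \eqref{psi}, $F(\varphi)=-\int g^{(n)}\varphi^{(n)}dt$ for all $\varphi\in H^n(\R)$, and in particular for $f$. The same identity holds almost surely for $\rho$, with $\rho^{(n)}dt=\bar x_0^{(n)}dt-\se\,dw_0$. To see this, expand $\dot w_0$ in an orthonormal basis of functions each supported on one cell of the spline. The partial sums give $\rho\in H^n(\R)$. Both sides converge in $L^2(Q)$, because $b_1$ and $\psi$ are independent of $w_0$.

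The first two terms of \eqref{expanded} thus add up to $\se\int g^{(n)}dw_0$, and \eqref{expanded} equals $-\eps\Lambda-\eps G$.
\end{proof}

\begin{lemma}\label{interior}
Suppose $\nu\le\eps^{1/100}$. Suppose that on $W=[-L^3,L^3]$ we have $\hat x=2\pi k+\bar x_0\pm q+f$, with $\sup_W|f|=o(1)$ and $\|f\|_W=\tO(1)$. Then $\|f\|_{[-2L^2,2L^2]}=\tO(\nu)$.
\end{lemma}

\begin{proof}
Put $u=\pm q+\rho+f$. For $\varphi\in H^n(\R)$ supported in $W$, the first variation of $J$ gives
\[
\int\big[\hat x^{(n)}\varphi^{(n)}+\varphi\cos q\sin u\big]dt+\se\int\varphi\,(\sin u\,db_1-\cos u\,db_2)=0 .
\]
Use \eqref{ELq} and $\sin u=\pm\sin q+f\cos q+O(f^2+|\rho|)$. Integrate the last term by parts against the primitives of $e^{\pm i\rho}db_j$. The result is
\[
|\cH(f,\varphi)|\le C\int f^2|\varphi|+\tO(\nu)\Big(\|\varphi\|+\int|\dot f\varphi|\Big).
\]
Take $\varphi=\vartheta^2f$, where $\vartheta(t)=\sech(a(t-t_1))$ is cut off within distance $1$ of the ends of $W$, and $|t_1|\le2L^2$. Away from the cutoff, $|\vartheta^{(j)}|\le Ca\vartheta$ for $1\le j\le n$. The cutoff contributes $O(e^{-cL})$. By Leibniz's rule and the coercivity of $\cH$,
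\[
\tfrac12\|\vartheta f\|^2\le(Ca+o(1))\|\vartheta f\|^2+\tO(\nu)\|\vartheta f\|+O(e^{-cL}).
\]
For a small fixed $a$ this gives $\|\vartheta f\|=\tO(\nu)$. Sum over integers $t_1$.
\end{proof}

Let $\sA_{r,s}$ be the event that $\sC_{r,s}$ occurs and the smoother slips in $[s-L,s+L]$.

\begin{proposition}\label{local}
Uniformly for $s$ in the bulk,
\begin{equation}\label{PA}
P(\sA_{r,s})=(1+o(1))\,\frac{4\se}{\mu_r}\,\lambda_r\,e^{-m/8\eps}.
\end{equation}
There are events $\sA^\circ_{r,s}$, which are time translates of one another and depend only on $\xi$ in $[s-L,s+L]$, such that $P(\sA_{r,s}\triangle\sA^\circ_{r,s})=o(P(\sA_{r,s}))$.
\end{proposition}

\begin{proof}
We omit the subscripts and discard the negligible event of Proposition \ref{global} with $t_0=s=0$. On $\sC\cap\{\nu\le\eps^{1/100}\}$, Lemma \ref{interior} applies, with the plus sign on $\sA$ and the minus sign off $\sA$. Extend $f$ from $[-L,L]$ to $\R$ with comparable norm, and absorb $\pm(q-\tilde g)$ into it. Lemma \ref{exchange} compares the minimizer $\hat x$ with $\hat x-2\tilde g$ in the first case, and with $\hat x+2\tilde g$ in the second. It gives
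\begin{equation}\label{decide}
\Lambda+G\ge-\tO(\nu N^2)\ \text{ on }\sA,\qquad\Lambda+G\le\tO(\nu N^2)\ \text{ on }\sC\setminus\sA .
\end{equation}

\emph{The Gaussian integral.} Differentiating $X_r$ gives $\dot X=-(\alpha+\gamma)(\dot r)$. In an orthonormal eigenbasis of $K_r$ we therefore have
\[
G=\sum_{j\ge1}c_jZ_jZ_j',\qquad c_j^2=\frac{\kappa_j}{2-\kappa_j},\qquad\dot X=-\sqrt{\mu_r}\,\frac{Z_1+Z_1'}{\sqrt2},
\]
with independent standard normal variables $Z_j,Z_j'$ under $Q$. For $j\ge2$,
\[
\EE_Qe^{c_jZ_jZ_j'}=(1-c_j^2)^{-1/2}=\Big(\frac{1-\kappa_j/2}{1-\kappa_j}\Big)^{1/2}.
\]
For $j=1$ we have $c_1=1$ and $Z_1Z_1'=(Z_+^2-Z_-^2)/2$, where $Z_\pm=(Z_1\pm Z_1')/\sqrt2$. Hence
\begin{equation}\label{gauss}
\EE_Q\big[e^G;|\dot X|\le1\big]=\frac1{\sqrt{\pi\mu_r}}\prod_{j\ge2}\Big(\frac{1-\kappa_j/2}{1-\kappa_j}\Big)^{1/2}.
\end{equation}
Since $c_2<1$ and $\sum c_j^2<\infty$, the same computation gives $\EE_Q[e^{pG};|\dot X|\le2]<\infty$ for some $p>1$.

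\emph{Large values of $N$.} On $\sC$ we have $-\Lambda\le\eps^{1/40-1}$. By \eqref{tail}, $Q(\nu>\eps^{1/100})\le C\exp(-c\eps^{1/50-1})$. So \eqref{tilt} shows that $\sC\cap\{\nu>\eps^{1/100}\}$ is negligible. On the rest of $\sA$, \eqref{decide} gives $-\Lambda\le G+o(1)N^2$. H\"older's inequality and \eqref{tail} yield
\[
\EE_Q\big[e^{G+o(1)N^2};\ |\dot X|\le1,\ N>L\big]\le Ce^{-cL^2}.
\]
Thus $\sA\cap\{N>L\}$ is negligible. When $N\le L$, the errors in \eqref{decide} are smaller than $\eps^{1/3}$.

\emph{The probability of $\sA$.} Define
\begin{align*}
\sD^+&=\{\Lambda+G\ge-2\eps^{1/3},\ |\dot X|\le1+\eps\},\\
\sD^-&=\{\Lambda+G\ge2\eps^{1/3},\ |\dot X|\le1-\eps,\ G\le\log(1/\eps)-1\}.
\end{align*}
On $\sD^-$ we have $e^{-\Lambda}\le1/\eps$. So $\sD^-\subset\sC$, and $\sD^-\cap\{N>L\}$ is negligible. By \eqref{decide}, $\sD^-\subset\sA\subset\sD^+$ up to negligible events.

Under $Q$, $\Lambda$ is independent of $(G,\dot X)$ and has density $\sqrt{2\eps/\pi m}\,e^{-2\eps l^2/m}$. Integrating over $\Lambda$ first and using dominated convergence, we get
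\begin{equation}\label{PD}
P(\sD^\pm)=(1+o(1))\,e^{-m/8\eps}\sqrt{\frac{2\eps}{\pi m}}\ \EE_Q\big[e^G;|\dot X|\le1\big].
\end{equation}
Together with \eqref{gauss}, this is \eqref{PA}.

\emph{Localization.} Let a superscript $\circ$ denote conditional expectation under $Q$ given the noise on $[-L,L]$, and put
\[
\sA^\circ=\{\Lambda^\circ+G^\circ\ge0,\ |\dot X^\circ|\le1,\ G^\circ\le\log(1/\eps)\}.
\]
Restricting the integral in $\alpha$ to $[-L,L]$ changes $\psi$ by $O(e^{-cL})$ in $L^2(Q;H^n)$. With \eqref{decay}, this shows that $G-G^\circ$ is $O(e^{-cL})$ in $L^2(Q)$. The same holds for the Gaussian variables $\Lambda-\Lambda^\circ$ and $\dot X-\dot X^\circ$. On $\sA^\circ$ we have $e^{-\Lambda}\le\eps^{-1}e^{\Lambda^\circ-\Lambda}$. By the Cauchy--Schwarz inequality, the part of $\sA^\circ\cup\sD^-$ on which one of the three differences exceeds $\eps$ in absolute value is negligible. So $\sD^-\subset\sA^\circ\subset\sD^+$ up to negligible events, and \eqref{PD} completes the proof.
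\end{proof}

\subsection{The slip rate}

\begin{theorem}\label{main}
Fix $n\ge1$ and $0<\delta\le\delta_0$, and let $\tau_\eps=C_ne^{m/8\eps}$ be given by \eqref{tau}. As $\eps\to0$, the MNE smoother for \eqref{model} has the following properties.

(a) Uniformly in $T$ and in intervals $I\subset[1/\eps,T-1/\eps]$ with $|I|\ge1/\eps$,
\[
\EE\sN(I)=(1+o(1))\,|I|/\tau_\eps .
\]
Consequently $\tau_{nc}=(1+o(1))\tau_\eps$, and the same holds with $\liminf$ in \eqref{mtll}.

(b) If $T/\tau_\eps\to\infty$, the points $(t-1/\eps)/\tau_\eps$, where $t>1/\eps$ runs over the slip times, converge in distribution to a Poisson process of unit rate.
\end{theorem}

\begin{proof}
Define the random measure
\[
\cM(I)=\sum_{r\in\sR}\frac{\mu_r}{4\se}\int_I1_{\sA_{r,s}}\,ds,
\]
and define $\cM^\circ$ in the same way from $\sA^\circ_{r,s}$. In the bulk, Proposition \ref{local} gives
\[
\EE\cM(I)=(1+o(1))|I|/\tau_\eps,\qquad\EE|\cM(I)-\cM^\circ(I)|=o(|I|/\tau_\eps).
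\]

Call an interval $B=(jL^2,(j+1)L^2]$ a \emph{segment}. Let $B^+$ and $B^-$ be $B$ lengthened and shortened by $2L$ at each end. If $B^+$ is in the bulk, Proposition \ref{global} shows that, outside a negligible event, $\sN(B)\le1$ and
\begin{equation}\label{sandwich}
(1-o(1))\,\cM(B^-)\le\sN(B)\le(1+o(1))\,\cM(B^+).
\end{equation}
All three variables are bounded by a power of $1/\eps$, so the negligible event does not affect their expectations to leading order. Therefore
\[
\EE\sN(B)=(1+o(1))L^2/\tau_\eps,\qquad\EE|\sN(B)-\cM^\circ(B^-)|=o(L^2/\tau_\eps).
\]
Summing the first relation over segments gives the formula in (a). The two end zones contain at most $2/\eps+2$ slips, which do not affect the limit $T\to\infty$.

The indicators of $\{\cM^\circ(B^-)>1/2\}$ are independent and identically distributed over segments. Each differs from $\sN(B)$ with probability $o(L^2/\tau_\eps)$, and so has mean $(1+o(1))L^2/\tau_\eps$. On a time interval of length $O(\tau_\eps)$ they all agree with the slip counts with probability $1-o(1)$. The Poisson limit for Bernoulli trials gives (b).
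\end{proof}

\section{The MTLL in an arbitrary estimator}

An estimator can avoid slips by never locking, so an upper bound on the MTLL requires that it be in lock most of the time. We show that, on most records where the smoother slips, a second phase trajectory is essentially at least as likely as the true one. No estimator can count cycles correctly for both.

Take $(x,Y)$ as the sample point. Let $g$ be a deterministic smooth function that vanishes to the left of a segment in the bulk and is a multiple of $\pi$ to its right. By the Cameron--Martin formula and the likelihood of $Y$ given $x$, the image of an event $A$ under $(x,Y)\mapsto(x+2g,Y)$ has probability
\begin{equation}\label{CM}
\EE\big[e^{\ell(g)};A\big],\qquad\ell(g)=\frac{\langle\xi,\Phi(2g)\rangle}{\se}-\frac{E(2g)}{2\eps}.
\end{equation}
Splitting $A$ extends this to any $g$ that is a function of $Y$ with countably many values.

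\begin{lemma}\label{twin}
Let $B\subset[1/\eps,T-1/\eps]$ be a segment. There is a random smooth function $g^*$, determined by $Y|_{[0,T]}$ and with countably many values, that vanishes to the left of $B$ and is a nonzero multiple of $\pi$ to its right. There is also an event $\sB$ with $P(\sB)\ge(1-o(1))L^2/\tau_\eps$ on which
\begin{equation}\label{twinprop}
\ell(g^*)\ge-o(1),\qquad e=2\pi k+2g^*+o(1)\ \text{ on $B$, for some }k\in\Z .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Consider the finitely many $q'=r'_{s'}/2$ with $r'\in\sR$, $s'\in\eps\Z$ and $[s'-L,s'+L]\subset B$. For each of them define a path $b'$, constant on either side of $B$, by
\[
\se\,db'=e^{-i(\hat x-q')}dY-\cos q'\,dt\quad\text{on }B .
\]
Choose the $q'$ for which $b'$ has the least oscillation. Define $\alpha'$, $\cH'$, $\psi'$ and $g'=q'+\se\,\psi'$ from $(q',b')$ as in \eqref{psi}. Cut $g'$ to its limits at distance $L/2$ from $s'$, and convolve it with an even mollifier of width $\eps^{1/3}$. Finally, approximate the result within $\eps^{2}$ in $H^{n+1}$ by a member of a fixed countable family, without changing it outside $B$. This is $g^*$.

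\emph{Identification of $g'$.} Fix $r$ and $s\in B^-$, and use the notation of Section 3.3. On $\sA_{r,s}$, outside a negligible event, $N\le L$. By Lemma \ref{interior}, on $B$ we then have $\hat x=x_0+q+\phi$ modulo $2\pi$, with $\phi=\rho+f$ and $\|f\|_B=\tO(\se)$. Put $\Delta=q'-q$. For every candidate $q'$,
\begin{equation}\label{bprime}
\se\,db'=e^{i(\Delta-\phi)}(\cos q\,dt+\se\,db)-\cos q'\,dt .
\end{equation}
Up to a term with primitive $\tO(\se)$, this equals $\frac12e^{iq'}(e^{-2iq}-e^{-2iq'})\,dt$. The candidate with $r'=r$ and $s'$ nearest to $s$ makes the oscillation of $\se\,b'$ equal to $\tO(\se)$. So, for the chosen candidate, the primitive of $e^{-2iq}-e^{-2iq'}$ is $\tO(\se)$ on $B$.

Integrate this function by parts against its conjugate. Its squared $L^2(B)$ norm is at most $\tO(\se)$ times its $W^{1,1}(B)$ norm. Both norms are comparable to $\min(1,|s'-s|)$ if $r'=r$, and to $1$ otherwise. Hence $r'=r$ and $s'-s=\tO(\se)$. In particular $\Delta=(s-s')\dot q+\tO(\eps)$ in $H^n$.

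The real part of \eqref{bprime} now gives $\se\,db_1'=\se\,db_1+\Delta\sin q\,dt$ on $B$, up to a term with primitive $\tO(\eps)$. Since $K_r\dot q=\dot q$, we have $\int\dot q\,\varphi\sin^2q=\cH(\dot q,\varphi)$. Thus, as functionals on $H^n$,
\[
\se\,\alpha'=\se\,\alpha-\cH(\Delta,\cdot)+\tO(\eps).
\]
Also $\cH'-\cH=\tO(\se)$. Therefore $\se\,\psi'=\se\,\psi-\Delta+\tO(\eps)$, that is, $\|g'-g\|=\tO(\eps)$.

\emph{The likelihood ratio.} Mollification changes $q$ by $O(\eps^{2/3})$, and gains one derivative at the cost of a factor $\eps^{-1/3}$. So $g^*=q+\se\,\psi^*$ with $\psi^*=\psi^\natural+\zeta$, where $\psi^\natural$ is the mollification of $\psi$, and $\zeta=\tO(\eps^{1/6})$ in $H^{n+1}$ with weight $(1+|t|)^4$. This gives the second part of \eqref{twinprop}. It also gives $\gamma(\zeta)=o(1)$, by parts.

By \eqref{dist}, $2\langle\Phi(r),\Phi(2g^*)\rangle=m+E(2g^*)-E(2g^*-r)$. Substituting $\xi=\xi_0+\Phi(r)/(2\se)$ in \eqref{CM} and using \eqref{second}, we find
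\begin{align*}
\ell(g^*)&=\frac{\langle\xi_0,\Phi(2g^*)\rangle}{\se}+\frac{m-E(2g^*)-E(2g^*-r)}{4\eps}\\
&=2\Lambda+2(\alpha+\gamma)(\psi^*)-2\cH(\psi^*,\psi^*)+\tO(\se)\\
&=2(\Lambda+G)+2V_\eps+o(1),
\end{align*}
where $V_\eps=\gamma(\psi^\natural-\psi)+\cH(\psi-\psi^\natural,\psi^\natural)$.

The variable $V_\eps$ is a function of $(\alpha,\gamma)$. It tends to $0$ in $Q$-probability, because $\psi^\natural\to\psi$ in $L^2(Q;H^n)$. Choose $\theta_\eps\to0$ with $Q(|V_\eps|>\theta_\eps)\to0$. Integrating over $\Lambda$ as in \eqref{PD} gives $P(\sD^+\cap\{|V_\eps|>\theta_\eps\})=o(P(\sD^+))$.

So the event $\sB$ defined by \eqref{twinprop}, with suitable deterministic $o(1)$ terms, satisfies $P(\sA_{r,s}\setminus\sB)=o(P(\sA_{r,s}))$ uniformly for $s\in B^-$. Hence $\EE[\cM(B^-);\sB]=(1+o(1))L^2/\tau_\eps$. By \eqref{sandwich}, $\cM(B^-)\le1+o(1)$ outside a negligible event, and the bound on $P(\sB)$ follows.
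\end{proof}

\begin{theorem}\label{opt}
Fix $n\ge1$ and $0<\delta\le\delta_0$. Consider any family of estimators for \eqref{model} that are locked at time $t$ with probability $1-o(1)$ as $\eps\to0$, uniformly in $T$ and $t\in[1/\eps,T-1/\eps]$. Its MTLL \eqref{mtll} is at most $(1+o(1))\tau_\eps$. The MNE smoother is such a family and attains the bound.
\end{theorem}

\begin{proof}
The last assertion follows from Proposition \ref{global} and Theorem \ref{main}.

Let $\mathscr F$ be generated by $Y|_{[0,T]}$ and by the values of $e^{ix},\dot x,\dots,x^{(n-1)}$ at the endpoints of the segments in $[0,T]$. Let $k_j$ be the integer part of $1/2\pi$ times the increment of $x$ over the $j$-th segment. On each segment, subtract from $x$ its Taylor polynomial of degree $<n$ at the left endpoint, and rotate $dY$ accordingly. The resulting pairs are independent and identically distributed. The field $\mathscr F$ is generated by a fixed function of each pair and by the independent rotated measurements on the last incomplete segment. So the $k_j$ are conditionally independent given $\mathscr F$, and the variables
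\[
p_j=1-\max_kP(k_j=k\mid\mathscr F)
\]
are independent and identically distributed. Let $\bar p$ be their mean.

Let $\mathscr E$ be the event that the best $\mathscr F$-measurable guess of $k_j$ is wrong, for a segment as in Lemma \ref{twin}. The map $\Theta(x,Y)=(x+2g^*,Y)$ preserves the data generating $\mathscr F$ and changes $k_j$. On $\Theta(\sB)$ the error of the smoother is nearly constant on the segment, so $\Theta(\sB)$ is disjoint from $\sB$. Hence $\Theta(\sB\setminus\mathscr E)\subset\mathscr E\setminus\sB$. By \eqref{CM} and \eqref{twinprop},
\begin{equation}\label{pbar}
\bar p=P(\mathscr E)\ge P(\mathscr E\cap\sB)+(1-o(1))P(\sB\setminus\mathscr E)\ge(1-o(1))L^2/\tau_\eps .
\end{equation}

Next consider $M$ consecutive segments. We claim that, given $\mathscr F$, every guess of $\sum k_j$ is wrong with probability at least
\begin{equation}\label{sum}
\sum_jp_j-5\sum_{i<j}p_ip_j .
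\end{equation}
Subtract the conditional modes from the $k_j$. The guess $0$ is wrong if exactly one $k_j$ is nonzero, which has probability at least $\sum p_j-2\sum_{i<j}p_ip_j$. A guess $k\ne0$ is right with probability at most $\sum a_j+\sum_{i<j}p_ip_j$, where $a_j=P(k_j=k\mid\mathscr F)\le\min(p_j,1-p_j)$. The numbers $a_j+p_j$ lie in $[0,1]$ and are at most $2p_j$. Bonferroni's inequality therefore gives $\sum(a_j+p_j)\le1+4\sum_{i<j}p_ip_j$. This proves the claim.

Fix a small $\theta>0$ and take $M=\lceil\theta/\bar p\rceil$. The mean of \eqref{sum} is at least $M\bar p\,(1-5\theta/2)$. Suppose an estimator is locked at both ends of the $M$ segments and does not slip in between. Then it gives the increment of $x$ within $2\delta<\pi$, so rounding yields a correct $\mathscr F$-measurable guess of $\sum k_j$. It follows that the estimator slips on these segments with probability at least $M\bar p\,(1-5\theta/2)-o(1)$.

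Sum over disjoint groups of $M$ segments and let $T\to\infty$. Since $M\bar p\ge\theta$, the long-run slip rate is at least $(1-5\theta/2-o(1))\,\bar p/L^2$. Now use \eqref{pbar}, and let $\eps\to0$ and then $\theta\to0$.
\end{proof}

\section{The MTLL with first and second order phase models}

For a Brownian phase, $n=1$, we found that $m=16$ and $\sR=\{\pm4\arctan e^t\}$. Thus $|\dot r|=2\sech t$, $\mu_r=8+8/3=32/3$ and $1-\cos r=2\sech^2t$. The eigenvalue equation of $K_r$ is
\[
-\ddot\varphi+\varphi=\frac2\kappa\,\varphi\sech^2t .
\]
The associated Legendre functions $P_j^1(\tanh t)$, $j\ge1$, solve it with $\kappa_j=2/(j(j+1))$. These eigenvalues add up to the trace $2$, so there are no others. We have
\[
\prod_{j\ge2}(1-\kappa_j)=\prod_{j\ge2}\frac{(j-1)(j+2)}{j(j+1)}=\frac13 .
\]
With $a=(1+\sqrt5)/2$, Euler's product and the reflection formula for the gamma function give
\[
\prod_{j\ge2}\Big(1-\frac{\kappa_j}2\Big)=2\prod_{j\ge1}\frac{(j+a)(j+1-a)}{j(j+1)}=\frac{2\sin\pi a}{\pi a(1-a)}=\frac2\pi\Big|\cos\frac{\pi\sqrt5}2\Big| .
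\]
Theorem \ref{main} therefore gives
\begin{equation}\label{first}
\tau_{nc}=(1+o(1))\,C_1e^{2/\eps},\qquad C_1=\frac{\pi^{3/2}}{\sqrt{2\,|\cos(\pi\sqrt5/2)|}}=4.078\ldots
\end{equation}

The error of the corresponding PLL obeys $\dot e=-\sin e+\sqrt{2\eps}\,\dot{\tilde w}$, with a standard Brownian motion $\tilde w$. Its classical MTLL, the mean passage time from $0$ to $\pm2\pi$, is \cite{Viterbi}
\[
\tau_c=\frac{2\pi^2}{\eps}I_0(1/\eps)^2=(1+o(1))\,\pi e^{2/\eps}.
\]
So $\tau_{nc}/\tau_c\to1.298\ldots$. The noise levels at which the two estimators have equal MTLL have a ratio tending to $1$. The gain in carrier-to-noise ratio (CNR) thus tends to 0\,dB, rather than to the 12\,dB of \cite{EBS}. By Theorem \ref{opt}, no estimator that is in lock with probability tending to one has an asymptotic advantage over $\tau_c$ beyond the factor $1.298\ldots$.

For an integrated Brownian phase, $n=2$, formula \eqref{trace} and $\tr K_r>1$ give $m>16\sqrt2/3$. The connection $4\arctan e^t$ gives $m\le32/3$. Hence
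\[
\frac{2\sqrt2}3<\lim_{\eps\to0}\eps\log\tau_{nc}=\frac m8\le\frac43 .
\]
The following comparison uses numerical values reported in \cite{EBS}, which we have not verified. The exponent given there for the second order PLL is $0.85$. As the CNR is proportional to $\eps^{-4/3}$, our bounds then put the gain between about 0.6 and 2.6\,dB. The reported value $m/2\approx5$ corresponds to an exponent of $1.25$ and a gain of about 2.2\,dB, in place of 10.25\,dB.

\section{Discussion and conclusions}

The factor of four in the exponent has a geometric explanation. Formally, the smoother selects the point $\Phi(f)$ nearest to the noise $\se\,\xi$. The argument of \cite{EBS} requires the cost of the selected error $r$, relative to the true trajectory, to be close to $-m$. This corresponds to noise near $\Phi(r)$, which has probability of order $e^{-m/2\eps}$. Half of that displacement is enough. For every $f$ of finite energy,
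\[
\|\Phi(f)-\tfrac12\Phi(r)\|_2^2=\tfrac12E(f)+\tfrac12E(f-r)-\tfrac m4\ge\tfrac m4,
\]
because at least one of $f$ and $f-r$ joins different lock points. So $0$ and $r$ are both global minimizers when the noise is $\Phi(r)/2$, and this has probability of order $e^{-m/8\eps}$.

The functional identified in \cite{EBS} thus does govern loss of lock. It measures the least distance between two explanations of the same measurements with different cycle counts, which is why the resulting rate also limits other estimators. Our proof covers chains of integrators of every order, including both models evaluated in \cite{EBS}. It does not cover the general linear phase dynamics allowed in their formulation. In particular, the non-degeneracy of the minimizers, which we derived from a scaling identity, would need a different argument there.

\end{document}
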